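\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cE}[1]{\mathbb{E}[#1\mid\mathcal{F}_k]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bm}{B_{\mathrm{max}}}

\begin{document}

\title{A Short Proof of the Blocking Probability Formulas for Threshold-based Content Push via Energy Harvesting Small Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-cell base station that runs on harvested energy can push popular contents to its users before they are requested. For two threshold-based push policies, Gong, Zhou, Zhou and Niu gave closed-form blocking probabilities in the limit of infinite battery capacity. This paper proves both formulas by one short argument. Each pushed content is counted as a fixed amount of stored energy, and a single drift inequality then shows that energy shortages are rare. No stationary distribution, comparison of Markov chains or queueing theorem is used. We work in the original model, with i.i.d.\ energy arrivals of finite mean and a positive content updating rate. The proof applies to every constant threshold and unicast radius whose nominal energy demand is at most the mean harvest, equality included. It covers both an infinite battery and the limit of large finite batteries, and it gives a convergence rate when the harvest has finite variance.
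\end{abstract}

\section{Introduction}
Energy harvesting (EH) allows a small-cell base station (SBS) to operate without the power grid, but the energy seldom arrives when the traffic does. Content push reduces this mismatch, since the SBS can broadcast popular contents while energy is available and the users can read them later from local storage \cite{green,icc}. Gong, Zhou, Zhou and Niu \cite{gong} proposed two such policies, the push-only threshold-based (POTB) policy and the energy-efficient threshold-based (EETB) policy. Their two theorems give the blocking probabilities of these policies as the battery capacity tends to infinity. In both cases the random energy supply performs as well as an average power constraint.

In the literature, equivalences of this kind are known for several EH systems. The capacity of the Gaussian channel with an unlimited battery is found in \cite{ozel}. A transmitter with constant power is analyzed by random walk methods in \cite{khuang}. The work in \cite{zlatanov} treats general sequences of desired powers with a prescribed time average. These results do not apply directly to content push. A push that fails for lack of energy is attempted again, and in the meantime fewer contents are stored and fewer can expire. Hence the energy demand itself depends on the past shortages.

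To our knowledge, the only earlier proof of the two formulas is the one in \cite[Appendices A--C and E]{gong}. It solves a two-state chain for the system without shortages, and a birth--death chain for the system with shortages. It then compares the two stationary distributions to show that shortages lower the demand, and obtains a contradiction from the instability of the energy queue. The argument is repeated for the EETB policy, with separate cases for push and unicast. The existence of the stationary probabilities for an unbounded battery is assumed throughout.

In this paper, we replace these steps by a drift calculation for one scalar quantity, the battery level plus a constant times the number of pushed contents. The formulas are due to \cite{gong}, as are the observation that shortages lower the demand and the informal view of push as moving energy into the future. Our tools are also classical. Quadratic drift bounds go back to Kingman \cite{kingman} (see also \cite{eryilmaz}), and a shifted quadratic function of the battery level is used in \cite{neely}. Adding a correction term to equalize the drift across states is the Poisson equation technique \cite[Ch.~17]{meyn}. What makes the proof short is that a linear correction works in every state, including those reached only after shortages. The contributions are the following.

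\begin{itemize}
\item We prove one theorem that contains Theorems 1 and 2 of \cite{gong}. It assumes i.i.d.\ energy arrivals of finite mean, a positive content updating rate, and a nominal energy demand no larger than the mean harvest. The only probabilistic limit theorem used is the strong law for bounded martingale differences.
\item The theorem holds from every initial state, both almost surely and in expectation. The same inequality handles an infinite battery and large finite batteries.
\item If the harvest also has finite variance, the error at battery capacity $\Bm$ is $O(1/\Bm)$ for the POTB policy. For the EETB policy with pathloss exponent $\alpha$, it is $O(\Bm^{-2/(\alpha+2)})$.
\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:policy} states two lemmas, derives the theorem, and applies it to the two policies. Section \ref{sec:concl} gives the conclusion, and the lemmas are proved in the appendices.

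\section{System Model and Problem Formulation} \label{sec:model}
We use the model of \cite{gong} with continuous energy values. Time is divided into slots $k=0,1,\ldots$. At the start of slot $k$, the battery holds energy $E_k$ and the users store the $C_k$ most popular of $N$ contents. The history before the request of slot $k$ is denoted by $\mathcal{F}_k$. It determines $E_k$ and $C_k$.

\subsection{Content Request and Channel Model}
Let $J_k$ be the rank of the content requested in slot $k$, with $J_k=0$ if there is no request. We have $\Pr(J_k=i)=p_uf_i$ for $1\le i\le N$, where $p_u\in[0,1]$ and $(f_i)$ is the popularity distribution. The distance $d_k$ of the user is independent of $J_k$ and has density $2d/R^2$ on $(0,R]$. A push costs energy $E_p>0$. A unicast over distance $d$ costs $E_u(d)\in(0,E_p]$, which is strictly increasing in $d$.

\subsection{Action and Energy Model of the SBS}
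In each slot the SBS sleeps, unicasts the requested content, or pushes the content of rank $C_k+1$. Let $U_k\le E_k$ be the energy spent, which is zero in sleep, and let $P_k$ be the indicator of a push. The battery evolves as
\begin{equation}
E_{k+1}=\min\{\Bm,\;E_k-U_k+A_k\}, \label{eq:battery}
\end{equation}
where $\Bm\in(0,\infty]$ and the harvest $A_k\ge0$ has finite mean $\bar A$. The triples $(J_k,d_k,A_k)$ are identically distributed, and each is independent of $\mathcal{F}_k$.

\subsection{Content Popularity Model}
With probability $p_c\in(0,1]$ in each slot, a uniformly chosen content expires and a new one enters at the last rank.\footnote{The thresholds in \cite{gong} involve division by $p_c$, so $p_c>0$ is implicit there.} Put $q=p_c/N$, and let $D_k$ indicate that one of the $C_k$ stored contents expires. Then
\begin{equation}
C_{k+1}=C_k+P_k-D_k,\qquad \cE{D_k}=qC_k. \label{eq:content}
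\end{equation}

\subsection{Problem Formulation}
A request is blocked if its content is not stored, not being pushed, and not unicast. Thus the blocking indicator $g_k$ equals one exactly when $J_k>C_k+P_k$ and no unicast takes place. With $\bar K=\sum_{k<K}g_k$, the \emph{blocking probability} is the long-run value of $\bar K/K$, or of its expectation.

For a sequence $X_k$ we write
\begin{equation*}
\av{X_k}=\limsup_{K\to\infty}\Big|\frac1K\sum_{k<K}X_k\Big|.
\end{equation*}
This satisfies the triangle inequality, and $|X_k|\le X_k'$ implies $\av{X_k}\le\av{X_k'}$. Let $X_k$ be $\mathcal{F}_{k+1}$-measurable and $Y_k$ be $\mathcal{F}_k$-measurable, both uniformly bounded. Then, almost surely,
\begin{equation}
\av{X_k-\cE{X_k}}=0,\qquad \av{\cE{Y_{k+1}-Y_k}}=0. \label{eq:avg}
\end{equation}
The first relation is the strong law for bounded martingale differences, a consequence of Azuma's inequality \cite{azuma} and the Borel--Cantelli lemma. The second follows from the first because $\sum_k(Y_{k+1}-Y_k)$ telescopes.

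\section{Threshold-based Policies} \label{sec:policy}
Fix a threshold $C\in\{0,\ldots,N\}$ and a radius $\tilde d\in[0,R]$. The \emph{policy $(C,\tilde d)$} acts as follows.
\begin{itemize}
\item If $C_k<C$, it attempts a push.
\item If $C_k\ge C$, it attempts a unicast when $J_k>C_k$ and $d_k\le\tilde d$.
\end{itemize}
An attempt is carried out if the battery holds the required energy. Otherwise the slot is called a \emph{shortage}, and we set $S_k=1$. In all other slots $S_k=0$. The SBS sleeps when no attempt is carried out. Note that $P_k$ is $\mathcal{F}_k$-measurable.

While $C_k>C$, nothing is pushed and $C_k$ decreases with probability at least $q$ per slot. So, almost surely, $C_k\le C$ for all but finitely many $k$. Finitely many slots do not affect $\av{\cdot}$, and we therefore work on the event $\{C_k\le C\}\in\mathcal{F}_k$ from now on.

Define
\begin{equation*}
W_k=E_u(d_k)\ind{J_k>C,\ d_k\le\tilde d},\qquad
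p_m=p_u\Big(1-\sum_{i=1}^{C}f_i\Big),\qquad
\rho=\frac{qC}{1+q}=\frac{p_cC}{N+p_c},
\end{equation*}
and let $w=\mathbb{E}[W_k]=p_m\int_0^{\tilde d}E_u(d)\frac{2d}{R^2}\,\mathrm{d}d$. The \emph{nominal energy demand} of the policy is $\rho E_p+(1-\rho)w$. Our condition is that the harvest covers it:
\begin{equation}
\rho E_p+(1-\rho)w\le\bar A. \label{eq:budget}
\end{equation}

The idea of the proof is to value each pushed content at $\theta$ units of energy, where
\begin{equation}
\theta=\frac{E_p-w}{1+q}\in[0,E_p),\qquad V_k=E_k+\theta C_k. \label{eq:theta}
\end{equation}
With this value, a slot with $C_k<C$ costs no more on average than a slot with $C_k=C$. Apart from overflow, $V_k$ then has nonnegative drift, and shortages add to the drift. Since shortages occur only when $V_k$ is small, they must be rare if the battery is large. To make this precise, let
\begin{equation}
H_k=A_k+2E_p,\qquad \varepsilon(b)=\mathbb{E}\big[H_0\min\{1,H_0/b\}\big]. \label{eq:eps}
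\end{equation}
By dominated convergence, $\varepsilon(b)\to0$ as $b\to\infty$.

\begin{lemma} \label{lem:short}
Suppose that (\ref{eq:budget}) holds. For every finite $b$ with $2(N+1)E_p\le b\le\Bm$ and every $\delta\in(0,E_p-\theta]$, almost surely
\begin{equation}
\av{S_k}\le\frac{2\varepsilon(b)}{\delta}+\Pr(0<W_0<\delta). \label{eq:short}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:short}.
\end{IEEEproof}

The second lemma shows that shortages are the only source of error in the closed-form expression.

\begin{lemma} \label{lem:count}
Let
\begin{equation}
p^*=p_m\Big(1-(1-\rho)\frac{\tilde d^2}{R^2}\Big). \label{eq:pstar}
\end{equation}
Then $\av{g_k-p^*}\le(N+2)\av{S_k}$ almost surely.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:count}.
\end{IEEEproof}

\begin{theorem} \label{thm:main}
In the model of Section \ref{sec:model}, let the policy $(C,\tilde d)$ satisfy (\ref{eq:budget}). There is a deterministic function $\gamma$, with $\gamma(B)\to0$ as $B\to\infty$ and $\gamma(\infty)=0$, such that from every initial state
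\begin{equation}
\limsup_{K\to\infty}\Big|\frac{\bar K}{K}-p^*\Big|\le\gamma(\Bm)\quad\text{almost surely}. \label{eq:main}
\end{equation}
The same bound holds with $\mathbb{E}[\bar K]$ in place of $\bar K$. Thus the blocking probability equals $p^*$ if $\Bm=\infty$, and tends to $p^*$ as $\Bm\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\gamma(\Bm)$ be $N+2$ times the infimum of the right-hand side of (\ref{eq:short}) over the admissible $b$ and $\delta$. If no $b$ is admissible, let it be $1$. The two lemmas give (\ref{eq:main}). Letting first $b\to\infty$ and then $\delta\to0$ gives the stated properties of $\gamma$. The bound for $\mathbb{E}[\bar K]$ follows from Fatou's lemma, since $|\bar K/K-p^*|\le1$.
\end{IEEEproof}

\subsection{Push-Only Threshold-based Policy}
The POTB policy never unicasts. It is the policy $(C_{\mathrm{thr,PO}},0)$ with
\begin{equation*}
C_{\mathrm{thr,PO}}=\min\Big\{N,\Big\lfloor\frac{(N+p_c)\bar A}{p_cE_p}\Big\rfloor\Big\}.
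\end{equation*}
Here $w=0$ and $\rho E_p\le\bar A$, so (\ref{eq:budget}) holds. Setting $\tilde d=0$ in (\ref{eq:pstar}) gives the first formula.

\begin{corollary}[Theorem 1 of \cite{gong}]
For $\Bm=\infty$, and in the limit $\Bm\to\infty$, the POTB policy has blocking probability
\begin{equation*}
p_{\mathrm{blk,PO}}=p_u\Big(1-\sum_{i=1}^{C_{\mathrm{thr,PO}}}f_i\Big).
\end{equation*}
\end{corollary}

\subsection{Energy-Efficient Threshold-based Policy}
The EETB policy uses a threshold $C=C_{\mathrm{thr,EE}}$ obtained by comparing the costs of push and unicast. Its value plays no role in our proof. When $\bar A\ge\rho E_p$, the radius chosen by \cite[Algorithm 1]{gong} is the largest $\tilde d\in[0,R]$ that satisfies (\ref{eq:budget}). So Theorem \ref{thm:main} applies, and rearranging (\ref{eq:pstar}) gives the second formula.

\begin{corollary}[Theorem 2 of \cite{gong}]
Let $C=C_{\mathrm{thr,EE}}$ and $\eta=(1-\rho)p_m$, and suppose that $\bar A\ge p_cCE_p/(N+p_c)$. For $\Bm=\infty$, and in the limit $\Bm\to\infty$, the EETB policy has blocking probability
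\begin{equation*}
p_{\mathrm{blk,EE}}=\frac{p_cp_uC}{N+p_c}\Big(1-\sum_{i=1}^{C}f_i\Big)+\eta\,\frac{R^2-\tilde d^2}{R^2}.
\end{equation*}
\end{corollary}

Whenever this policy has $\tilde d<R$, condition (\ref{eq:budget}) holds with equality. It is therefore essential that Theorem \ref{thm:main} needs no spare energy.

\subsection{Analysis with Finite Battery Capacity}
Suppose in addition that $\mathbb{E}[A_0^2]<\infty$, so that $\varepsilon(b)\le\mathbb{E}[H_0^2]/b$. Take $b=\Bm$ in Lemma \ref{lem:short}, with $\Bm$ finite and large.

For the POTB policy we have $W_0=0$, and the choice $\delta=E_p-\theta$ gives $\gamma(\Bm)=O(1/\Bm)$.

For the EETB policy, the channel model of \cite{gong} gives $E_u(d)=E_p(d/R)^\alpha$, where $\alpha>0$ is the pathloss exponent. Hence $\Pr(0<W_0<\delta)\le(\delta/E_p)^{2/\alpha}$, and the choice $\delta=E_p(E_p/\Bm)^{\alpha/(\alpha+2)}$ gives $\gamma(\Bm)=O(\Bm^{-2/(\alpha+2)})$.

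The implied constants depend on the model parameters. These rates are upper bounds, and we do not claim that they are tight.

\section{Conclusion} \label{sec:concl}
The blocking probability formulas of \cite{gong} were derived from one drift inequality and a count of slots. Once pushed contents are counted as stored energy, push and unicast can be treated together, and so can finite and infinite batteries. The proof needs i.i.d.\ energy arrivals of finite mean, a positive content updating rate, and a nominal demand no larger than the mean harvest. Future work may examine sharp finite-battery rates and thresholds that depend on the battery level.

\appendices

\section{Proof of Lemma \ref{lem:short}} \label{app:short}
Let $T_k$ be the net cost of the attempt in slot $k$, that is, $T_k=E_p-\theta$ if $C_k<C$ and $T_k=W_k$ otherwise. Before overflow is taken into account, the increment of $V_k$ is
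\begin{equation*}
\Delta_k=A_k-U_k+\theta(P_k-D_k)=A_k-(1-S_k)T_k-\theta D_k,
\end{equation*}
and $|\Delta_k|\le H_k$. By (\ref{eq:theta}) we have $E_p-\theta=w+q\theta$. So $\cE{T_k+\theta D_k}$ equals $w+q\theta C$ if $C_k=C$, and equals $w+q\theta(C_k+1)$ if $C_k<C$. In both cases it is at most $w+q\theta C=\rho E_p+(1-\rho)w\le\bar A$. Therefore
\begin{equation}
\cE{\Delta_k}\ge\cE{S_kT_k}. \label{eq:drift}
\end{equation}

Next, for $v\ge0$ consider the bounded function $\phi(v)=\frac b2\big((1-v/b)^+\big)^2$, where $x^+=\max\{x,0\}$. Its derivative $\phi'(v)=-(1-v/b)^+$ satisfies $|\phi'(v)-\phi'(v')|\le\min\{1,|v-v'|/b\}$. If the battery does not overflow, then $V_{k+1}=V_k+\Delta_k$. If it does, both sides are at least $\Bm\ge b$, where $\phi$ vanishes. So $\phi(V_{k+1})=\phi(V_k+\Delta_k)$ in all cases, and the mean value theorem gives
\begin{equation*}
\phi(V_{k+1})-\phi(V_k)\le-(1-V_k/b)^+\Delta_k+H_k\min\{1,H_k/b\}.
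\end{equation*}
A shortage requires $E_k<E_p$, hence $V_k\le(N+1)E_p\le b/2$. Thus $(1-V_k/b)^+S_k\ge S_k/2$. Taking conditional expectations and using (\ref{eq:drift}), we get
\begin{equation*}
\tfrac12\,\cE{S_kT_k}\le\varepsilon(b)-\cE{\phi(V_{k+1})-\phi(V_k)}.
\end{equation*}
By (\ref{eq:avg}), it follows that $\av{S_kT_k}\le2\varepsilon(b)$.

Finally, in a shortage slot either $T_k=E_p-\theta\ge\delta$ or $T_k=W_k>0$. Hence
\begin{equation*}
S_k\le S_kT_k/\delta+\ind{0<W_k<\delta},
\end{equation*}
and averaging with (\ref{eq:avg}) proves (\ref{eq:short}).

\section{Proof of Lemma \ref{lem:count}} \label{app:count}
Call slot $k$ a \emph{catch-up} slot if a push is carried out while $C_k\le C-2$, and let $G_k$ be the indicator of this event. Call the slot \emph{regular} if $S_k=G_k=0$. In a regular slot we have $C_k+P_k=C$.

We first bound the number of catch-up slots. The deficit $Z_k=(C-1-C_k)^+$ rises by at most one in a shortage slot, falls by $1-D_k$ in a catch-up slot, and stays at zero in a regular slot. That is,
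\begin{equation*}
Z_{k+1}-Z_k\le S_k-G_k(1-D_k).
\end{equation*}
The indicator $G_k$ is $\mathcal{F}_k$-measurable, and $1-qC_k\ge2/N$ when $G_k=1$. Taking conditional expectations and applying (\ref{eq:avg}) gives $\frac2N\av{G_k}\le\av{S_k}$. So the frequency $\nu=\av{S_k+G_k}$ of irregular slots satisfies
\begin{equation}
2\nu\le(N+2)\av{S_k}. \label{eq:nu}
\end{equation}

Next we find the frequency of pushes. By (\ref{eq:content}),
\begin{equation*}
\cE{C_{k+1}-C_k}=(1+q)(P_k-\rho)+q(C-C_k-P_k).
\end{equation*}
The last term lies in $[0,1]$ and vanishes in regular slots. Hence (\ref{eq:avg}) gives $\av{P_k-\rho}\le\nu$.

In a regular slot, the requests of rank above $C$ are blocked, except that they are unicast when $P_k=0$ and $W_k>0$. So in such a slot $g_k$ equals
\begin{equation*}
g_k^*=\ind{J_k>C}-(1-P_k)\ind{W_k>0}.
\end{equation*}
Both $g_k$ and $g_k^*$ take values in $\{0,1\}$, so $\av{g_k-g_k^*}\le\nu$. Since $\Pr(J_k>C)=p_m$ and $\Pr(W_k>0)=p_m\tilde d^2/R^2$, we also have
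\begin{equation*}
\cE{g_k^*}-p^*=p_m\frac{\tilde d^2}{R^2}\,(P_k-\rho).
\end{equation*}
By (\ref{eq:avg}), this yields $\av{g_k^*-p^*}\le\nu$. Therefore $\av{g_k-p^*}\le2\nu$, and (\ref{eq:nu}) completes the proof.

\end{document}
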